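# Genericity and stability of the apocalypse on symmetric matrices of bounded rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected projected-gradient descent (P²GD) can converge to a nonstationary matrix while its stationarity measure tends to zero, an event called an *apocalypse*. Tavier proved that the gradient flow associated with P²GD is trapped at such a point for one approximation problem on $2\times2$ symmetric matrices, and left open the cases of higher dimension and of the algorithm itself. This paper treats both. We extend the trapping theorem to every dimension and rank. When the limit loses one unit of rank, we prove that P²GD with its Armijo line search is also trapped, from almost every positive-semidefinite initial iterate, if the step bound is small enough. We then find the step bound at which the trap loses stability. For the parameters of Tavier's experiments it is $0.4563\ldots$, in agreement with the transition observed there. When the limit loses two or more units of rank, the corresponding apocalypses are unstable however small the step bound is.

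**Keywords:** low-rank optimization, projected projected-gradient descent, apocalypse, gradient flow, Armijo line search, stability threshold.

# 1 Introduction

Many problems in data analysis ask for a matrix of small rank that fits given data. The basic symmetric instance is

$$\min_{X\in S_{\le r}(n)} f(X),\qquad f(X):=\tfrac12\|X-A\|^2, \tag{1.1}$$

where $A$ is symmetric and $S_{\le r}(n)$ is the set of real symmetric $n\times n$ matrices of rank at most $r<n$. Its solution is known in closed form, so it isolates the effect of the singular points of the feasible set on an algorithm.

## 1.1 Known results and research question

### 1.1.1 P²GD and its failure

P²GD is due to Schneider and Uschmajew [2]. Levin, Kileel, and Boumal [3] defined apocalypses and constructed one that P²GD follows. Olikier, Gallivan, and Absil [4] observed the failure on randomly generated instances and designed variants that avoid it.

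Hou, Li, and Zhang [6], [7] studied (1.1) with a positive-semidefinite (PSD) target of rank $r$. There, the gradient flow on PSD matrices is global [6, Lemma 2.7]. If the target has distinct eigenvalues, the flow almost surely avoids the spurious limits of rank $r-1$ [6, Theorem 3.1].

### 1.1.2 Trapping on the double cone

A negative eigenvalue in the target changes the picture. Building on Olikier's reduction of the flow to a planar system [5], Tavier [1] considered $n=2$, $r=1$, and $A=\operatorname{diag}(0,-\sqrt2)$, where the feasible set is a double cone. The main theorem of that work [1, Theorem 4.7] states that every trajectory starting on the PSD nappe, outside one ray, exists for all time. Such a trajectory tends to the nonstationary apex and never reaches it.

For the algorithm, and for larger $n$ and $r$, the evidence in [1] is numerical. In particular, the apocalypse basin on the double cone appears to become dominant for step sizes up to about $0.45$.

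### 1.1.3 Research question

Does the trapping theorem hold in every dimension and rank? Does it hold for P²GD itself, and for which step sizes? Both questions are raised in the conclusion of [1].

## 1.2 Contributions

Suppose that $A$ has $p<r$ positive eigenvalues and at least one negative eigenvalue, and let $A_+$ be its positive part.

- **Trapping of the flow in every dimension and rank.** If $\operatorname{rank}A\le n-r$, there is an open set $\Omega$ of full measure in the PSD matrices of rank $r$ from which the flow is global and follows an apocalypse with limit $A_+$ (Theorem 3.4). For $p=0$, we give a necessary and sufficient condition for global existence, which contains [1, Theorem 4.7].

- **Trapping of the algorithm.** If $p=r-1$, every compact subset of $\Omega$ lies in the apocalypse basin of P²GD once the step bound is small enough (Theorem 4.4).

- **A sharp step-size threshold.** Let $c\le\frac12$ be the Armijo parameter, and let $\alpha_\star(c)$ be the root in $(0,1)$ of
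$$\alpha^2(2-2c-\alpha)=2(1-\alpha)^3. \tag{1.2}$$
For $p=r-1$, the apocalypses that start aligned with $A$ are stable below $\alpha_\star(c)$ and unstable above it (Theorem 4.6). Stability uses a spectral condition that always holds when $r=1$.

- **A limit to the continuous-time model.** If $p\le r-2$, the aligned apocalypses are unstable for every step bound in $(0,1)$ (Theorem 4.6), although Theorem 3.4 still applies to the flow.

## 1.3 Structure

Section 2 fixes the notation and recalls the algorithm. Section 3 studies the flow, and Section 4 studies the iterates.

# 2 Preliminaries

## 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, $\sigma_r$ for the $r$th largest singular value, and $X^\dagger$ for the pseudoinverse. The symmetric matrices of rank $r$ form a manifold $S_r(n)$, and the PSD ones form a connected component $S_r^+(n)$ of it. The orthogonal projector onto $\operatorname{im}X$ is $\Pi_X$, or simply $\Pi$, and $\Pi^\perp:=I-\Pi$.

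Throughout,

$$A=A_+-B,\qquad A_+,B\succeq0,\qquad A_+B=0,\qquad B\ne0,\qquad p:=\operatorname{rank}A_+<r<n.$$

Let $a$ and $b$ be the smallest positive eigenvalues of $A_+$ and $B$, with $a:=\infty$ if $p=0$. Set $\kappa:=\|B\|_2/a$, and let $Q$ be the orthogonal projector onto $\ker A$. We normalize the cost as

$$F(X):=f(X)-f(A_+)=\tfrac12\|X-A_+\|^2+\langle X,B\rangle. \tag{2.1}$$

Both terms are nonnegative when $X\succeq0$.

## 2.2 Stationarity and the apocalypse

At $X\in S_r(n)$, the projection of $-\nabla f(X)$ onto the tangent space [1, Proposition 3.1] and the stationarity measure are

$$G(X):=A-X-\Pi^\perp A\Pi^\perp,\qquad s(X):=\|G(X)\|. \tag{2.2}$$

The matrix $A_+$ is not stationary for (1.1). Indeed, for a unit vector $v\in\operatorname{im}B$, the ray $t\mapsto A_+-tvv^\top$ is feasible and $f$ has negative slope along it at $t=0$. Hence every sequence in $S_r(n)$ with $X_k\to A_+$ and $s(X_k)\to0$ is an apocalypse in the sense of [3, Definition 2.7].

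## 2.3 The P²GD algorithm

Let $C:=S_{\le r}(n)$. By the Eckart–Young theorem, the metric projection $P_C$ keeps $r$ eigenvalues of largest modulus. Fix $0<\underline\alpha\le\bar\alpha$ and $\beta,c\in(0,1)$. At $X\in S_r(n)$, P²GD [1, Algorithms 1 and 2] chooses $\alpha\in[\underline\alpha,\bar\alpha]$ and a trial point $X^+\in P_C(X+\alpha G(X))$. It multiplies $\alpha$ by $\beta$ and recomputes the trial point until

$$F(X^+)\le F(X)-c\,\alpha\,s(X)^2. \tag{2.3}$$

We call $\bar\alpha$ the *step bound*.

We use the following fact from [8]: near a point $x$ of a smooth submanifold, the metric projection onto the submanifold is single-valued and smooth, and its derivative at $x$ is the orthogonal projection onto the tangent space. Consequently, uniformly on each compact subset of $S_r(n)$, all sufficiently small $\alpha>0$ satisfy

$$X^+=X+\alpha G(X)+O(\alpha^2s(X)^2). \tag{2.4}$$

Then $F(X^+)=F(X)-\alpha s(X)^2(1+O(\alpha))$, so (2.3) holds for small $\alpha$. In particular, the accepted step sizes are bounded away from zero on such a set.

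# 3 Apocalypse analysis: the gradient flow

This section studies the maximal solutions in $S_r(n)$ of

$$\dot X=G(X),\qquad X(0)=X_0. \tag{3.1}$$

They satisfy $\dot F=-s^2$ and are therefore bounded for $t\ge0$. We call $X_0$ *transversal* if $\operatorname{im}X_0\cap\operatorname{im}A=\{0\}$, that is, if $\operatorname{rank}(QX_0)=r$.

## 3.1 A conservation law

**Proposition 3.1.** *Every solution of (3.1) satisfies $QX(t)^2Q=e^{-2t}QX_0^2Q$. If $X_0$ is transversal, the solution exists for all $t\ge0$ and*

$$\sigma_r(X(t))\ge e^{-t}\sigma_r(QX_0)>0. \tag{3.2}$$

*Proof.* By (2.2), $G(X)X=AX-X^2$. Hence

$$\tfrac{d}{dt}X^2=AX+XA-2X^2. \tag{3.3}$$

Multiplying by $Q$ on both sides gives the conservation law, and (3.2) follows from $\sigma_r(X)\ge\sigma_r(QX)$. On bounded time intervals the solution thus stays in a compact subset of $S_r(n)$, so it is global. $\square$

In the coordinates $(\theta,z)$ used in [1] for the double cone, the law says that $e^tz(t)\sin(\theta(t)/2)$ is constant. This already implies [1, Theorem 4.7].

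## 3.2 Bounds on the trajectory

Define

$$\Omega:=\{X_0\in S_r^+(n)\mid X_0\text{ is transversal and }2F(X(t))<a^2\text{ for some }t\ge0\}.$$

This set is open, by continuous dependence on the initial condition.

**Lemma 3.2.** *If $X_0\in\Omega$, then $F(X(t))=O(e^{-2t})$ and $s(X(t))=O(e^{-t})$.*

*Proof.* Set $\zeta:=\|X-A_+\|>0$, $h:=\langle X,B\rangle\ge0$, and $N:=\Pi^\perp A\Pi^\perp$. Since $\Pi^\perp X=0$,

$$N\preceq\Pi^\perp A_+\Pi^\perp=\Pi^\perp(A_+-X)A_+^\dagger(A_+-X)\Pi^\perp, \tag{3.4}$$

and the right-hand side has norm at most $\zeta^2/a$.

*The cost.* By (3.4), $\langle N,A_+\rangle\le\zeta^4/a^2$. When $2F=\zeta^2+2h<a^2$, we obtain

$$s\zeta\ge\langle G,A_+-X\rangle=\zeta^2+h-\langle N,A_+\rangle\ge(\zeta^2+h)\Big(1-\frac{2F}{a^2}\Big)\ge\zeta\sqrt{2F}\Big(1-\frac{2F}{a^2}\Big).$$

Thus $\dot F\le-2F(1-2F/a^2)^2$ from some time on. It follows that $F$ decays exponentially and is integrable. Integrating $\frac{d}{dt}\ln F\le-2+8F/a^2$ then gives $F=O(e^{-2t})$.

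*The stationarity measure.* We have $s^2=\|A-X\|^2-\|N\|^2$ and $\dot\Pi=\Pi^\perp AX^\dagger+X^\dagger A\Pi^\perp$. Using (3.4) and $2\|\Pi^\perp A\Pi\|^2\le s^2$, we get

$$\tfrac{d}{dt}s^2=-2s^2+4\langle\Pi^\perp AX^\dagger A\Pi^\perp,N\rangle\le-2s^2+\frac{2\zeta^2}{a\,\sigma_r(X)}\,s^2.$$

By the first part and (3.2), $\zeta^2/\sigma_r(X)=O(e^{-t})$. Grönwall's inequality concludes the proof. $\square$

## 3.3 Generic trapping

To show that $\Omega$ has full measure, we prove that volumes grow without bound along the other trajectories. The use of a monotone indefinite quadratic form to obtain expansion is borrowed from smooth ergodic theory, where it goes back to Lewowicz and Wojtkowski; see [9].

**Lemma 3.3.** *If $\operatorname{rank}A\le n-r$, then $S_r^+(n)\setminus\Omega$ has measure zero.*

*Proof. Lifting the flow.* Write the polar decomposition of a full-rank $L\in\mathbb R^{n\times r}$ as $L=US$, with $U=U(L)$ and $S=(L^\top L)^{1/2}$. The map $L\mapsto X:=(LL^\top)^{1/2}=USU^\top$ is a surjective submersion onto $S_r^+(n)$. It therefore suffices to show that $X\in\Omega$ for almost every $L$. Since $\operatorname{rank}Q\ge r$, almost every $L$ satisfies $\operatorname{rank}(QL)=r$, which means that $X$ is transversal. This settles the case $p=0$.

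Assume $p\ge1$. For such initial values $L$, consider

$$\dot L=AU(L)-L. \tag{3.5}$$

We have $QL(t)=e^{-t}QL(0)$ and $\|L(t)\|\le\max\{\|L(0)\|,\|A\|\}$, so the solution is global. The associated curve $X(t)$ satisfies (3.3). Since $V\mapsto VX+XV$ is injective on the tangent space at $X\in S_r^+(n)$, this curve solves (3.1).

*Monotonicity of $U$.* The map $U$ is the gradient of the nuclear norm, which is convex. Thus $\langle L-L',U(L)-U(L')\rangle\ge0$, and the derivative $\mathcal H$ of $U$ at $L$ is self-adjoint and PSD. If $\Delta=U'S+US'$ is a variation of $L=US$, then $U^\top U'$ is skew-symmetric, $S'$ is symmetric, and $\Pi^\perp U'=\Pi^\perp\Delta S^{-1}$. Therefore

$$\langle\Delta,\mathcal H\Delta\rangle=\operatorname{tr}(U'SU'^\top)\ge\operatorname{tr}(\Pi^\perp\Delta S^{-1}\Delta^\top\Pi^\perp)\ge\frac{\|\Pi^\perp\Delta z\|^2}{\sigma_r(X)}, \tag{3.6}$$

where $z$ is a unit eigenvector of $S$ for its smallest eigenvalue.

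*An injective map.* Let $\mathcal E$ be the space of $n\times r$ matrices with columns in $\operatorname{im}A_+$. Fix the component of $L(0)$ orthogonal to $\mathcal E$. Let $\Phi_t:\mathcal E\to\mathcal E$ send the $\mathcal E$-component of $L(0)$ to that of $L(t)$.

The difference $\Delta=L-L'$ of two such solutions satisfies $Q\Delta=0$. Hence

$$\tfrac{d}{dt}\big(e^{2t}\langle\Delta,A^\dagger\Delta\rangle\big)=2e^{2t}\langle\Delta,U(L)-U(L')\rangle\ge0.$$

The form $\langle\Delta,A^\dagger\Delta\rangle$ is positive on $\mathcal E\setminus\{0\}$ and nonpositive on $\mathcal E^\perp$. Thus $\Phi_t$ is injective.

*Its Jacobian.* Let $M:\mathcal E\to\mathbb R^{n\times r}$ be $e^t$ times the derivative of $L(t)$ with respect to the $\mathcal E$-component of $L(0)$. Then $\dot M=A\mathcal HM$ and $QM=0$, and the $\mathcal E$-component of $M$ is $M_+:=e^tD\Phi_t$. The operator $J:=M^*A^\dagger M$ on $\mathcal E$ satisfies

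$$J(0)\succ0,\qquad\dot J=2M^*\mathcal HM\succeq0,\qquad J\preceq a^{-1}M_+^*M_+. \tag{3.7}$$

In particular, $M_+$ is invertible. The trace of $J^{-1/2}\dot JJ^{-1/2}$ dominates its Rayleigh quotients, so every nonzero $\Delta\in\operatorname{im}M$ satisfies

$$\tfrac{d}{dt}\ln\det J\ge\frac{2\langle\Delta,\mathcal H\Delta\rangle}{\langle\Delta,A^\dagger\Delta\rangle}. \tag{3.8}$$

*Expansion outside $\Omega$.* Suppose that $2F(X(t))\ge a^2$ for all $t$, and let $0<\varepsilon\le1/(2\sqrt{1+\kappa})$. We claim that, whenever $s(X(t))$ is small enough,

$$\sigma_r(X(t))\le\varepsilon\quad\text{and}\quad\|\Pi_{X(t)}v\|\le\varepsilon\ \text{ for some unit vector }v\in\operatorname{im}A_+. \tag{3.9}$$

Indeed, let $(\bar X,\bar\Pi)$ be a limit of $(X,\Pi_X)$ along times at which $s\to0$. Since $G\Pi=A\Pi-X$, we have $A\bar\Pi=\bar X\succeq0$. Thus $\bar\Pi$ commutes with $A$, and $\operatorname{im}\bar\Pi$ is the sum of a subspace $V\subseteq\operatorname{im}A_+$ and a subspace of $\ker A$. As $F(\bar X)>0$, we have $V\ne\operatorname{im}A_+$. Hence $\bar\Pi$ annihilates a unit vector of $\operatorname{im}A_+$, and $\operatorname{rank}\bar X<r$. The claim follows by compactness.

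Since $\int_0^\infty s^2\,dt<\infty$, (3.9) holds outside a set of times of finite measure. When it holds, choose $\Delta\in\operatorname{im}M$ with $\mathcal E$-component $vz^\top$. Write $\Delta=vz^\top+\Delta_-$, where the columns of $\Delta_-$ lie in $\operatorname{im}B$. Then

$$0<\langle\Delta,A^\dagger\Delta\rangle\le\frac1a-\frac{\|\Delta_-\|^2}{\|B\|_2}.$$

It follows that $\|\Delta\|^2\le1+\kappa$, and so

$$\|\Pi^\perp\Delta z\|\ge v^\top\Pi^\perp\Delta z\ge1-\varepsilon\|\Delta\|\ge\tfrac12.$$

By (3.6) and (3.8), $\frac{d}{dt}\ln\det J\ge a/(2\varepsilon)$ at these times. This derivative is nonnegative at all times, and $\varepsilon$ is arbitrary. Hence $t^{-1}\ln\det J\to\infty$, and (3.7) gives $|\det D\Phi_t|\to\infty$.

*Conclusion.* Let $\mathcal B\subset\mathcal E$ be a bounded measurable set of initial components for which $X_0\notin\Omega$. By injectivity, $\int_{\mathcal B}|\det D\Phi_t|$ is the volume of $\Phi_t(\mathcal B)$, which is bounded uniformly in $t$. By Fatou's lemma, $\mathcal B$ has measure zero. Fubini's theorem completes the proof. $\square$

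**Theorem 3.4 (Trapping of the flow).**

1. *For every $X_0\in\Omega$, the solution of (3.1) is global and $s(X(t))=O(e^{-t})$. Both $\|X(t)-A_+\|$ and $\sigma_r(X(t))$ lie between two positive multiples of $e^{-t}$.*
2. *If $\operatorname{rank}A\le n-r$, the open set $\Omega$ has full measure in $S_r^+(n)$.*
3. *If $p=0$, then $\Omega$ consists of all transversal points of $S_r^+(n)$. From every other point of $S_r^+(n)$, the maximal time of existence is at most $\ln(1+\operatorname{tr}X_0/b)$.*

*Proof.* The first two statements follow from Proposition 3.1, Lemmas 3.2 and 3.3, and the inequalities $\sigma_r(X)\le\|X-A_+\|\le\sqrt{2F(X)}$.

If $p=0$, then $a=\infty$, which gives the description of $\Omega$. If $X_0$ is not transversal, the conservation law gives $\operatorname{rank}(QX(t))<r$. Hence $\operatorname{im}X(t)$ always contains a unit vector of $\operatorname{im}B$, and

$$\tfrac{d}{dt}\operatorname{tr}X=-\operatorname{tr}(\Pi B)-\operatorname{tr}X\le-b-\operatorname{tr}X.$$

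Since $\operatorname{tr}X>0$ on $S_r^+(n)$, the bound on the time of existence follows. $\square$

# 4 Apocalypse analysis: the discrete algorithm

## 4.1 The role of the line search

In [1, Section 4.5.3], the behavior of the algorithm is explained by viewing it as an Euler discretization of the flow. That comparison controls only bounded time intervals. The next result shows that it cannot be extended to all time.

**Proposition 4.1.** *Let $r=1$, fix $\alpha>0$, and let $(X_k)\subset S_1(n)$ satisfy $X_{k+1}\in P_C(X_k+\alpha G(X_k))$. If $X_k\to0$, then $AX_k=0$ for all large $k$.*

*Proof.* Write $X_k=\lambda_ku_ku_k^\top$ with $\|u_k\|=1$, and set $w_k:=(I-u_ku_k^\top)Au_k$. Since $\|X_k+\alpha G(X_k)\|_2=|\lambda_{k+1}|\to0$, we have $G(X_k)\to0$, and so $Au_k\to0$.

The vector $u_{k+1}$ is proportional to $u_k+\alpha w_k/\lambda_{k+1}$, whose norm is at most $\sqrt2$. For large $k$, we have $\|Aw_k\|\ge\frac b2\|Au_k\|$, and therefore

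$$\|Au_{k+1}\|\ge\frac1{\sqrt2}\Big(\frac{\alpha b}{2|\lambda_{k+1}|}-1\Big)\|Au_k\|\ge2\|Au_k\|.$$

This is compatible with $Au_k\to0$ only if $Au_k=0$ for all large $k$. $\square$

With a constant step, the iterates can thus tend to the apex only by landing exactly on a ray $\{\lambda uu^\top\}$ with $u\in\ker A$. The trap constructed below is created by the Armijo condition.

## 4.2 A trapping region

In Sections 4.2 and 4.3, we assume $p=r-1$. A matrix $X\in S_r^+(n)$ with $F(X)$ small is close to $A_+$. It decomposes uniquely as

$$X=Y+\lambda uu^\top,\qquad\lambda:=\sigma_r(X),\qquad\|u\|=1,\qquad Yu=0,$$

with $Y$ of rank $r-1$. Set

$$\eta:=\|Y-A_+\|,\qquad\rho:=-\frac{u^\top Au}{\lambda},\qquad x:=\max\{\rho,0\}.$$

If $r=1$, then $Y=0$ and $\eta=0$. Expanding the square in (1.1) gives

$$F(X)=F(Y)+\tfrac12\lambda^2(1+2\rho). \tag{4.1}$$

Let $K:=(2+\kappa)^2(2+8\|A\|/a)$. We call a triple $(\Gamma,R,\alpha_0)$ of positive numbers *admissible* if

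$$\alpha_0(2+\kappa)\le2,\qquad\alpha_0(1+R)<1, \tag{4.2}$$

$$(1+2R)(1-\alpha)^2>1-2c\alpha+2K\Gamma^2\alpha\quad\text{for all }\alpha\in[0,\alpha_0]. \tag{4.3}$$

Fix such a triple. In this subsection, the constants in $O(\cdot)$ depend only on $A$, $c$, and the triple, and $\delta>0$ is taken small enough in terms of the same data. A superscript $+$ marks the quantities attached to a trial point.

**Lemma 4.2 (One trial step).** *Let $X\in S_r^+(n)$ satisfy $F(X)<\delta$, $\eta\le\Gamma\lambda$, and $\rho\le R$. Write $s:=s(X)$. Then*

$$F(X)=O(\lambda^2),\qquad\lambda^2(1-O(\lambda))+b\lambda x\le s^2=O(\lambda). \tag{4.4}$$

*For every $\alpha\in(0,\alpha_0]$, the trial point $X^+$ is unique, belongs to $S_r^+(n)$, and satisfies*

$$\eta^+\le(1-\alpha+O(\alpha s))\,\eta,\qquad\lambda^+\ge(1-\alpha-\alpha x-O(\alpha s))\,\lambda, \tag{4.5}$$

$$F(Y^+)\ge F(Y)-K\alpha\eta^2. \tag{4.6}$$

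*Proof. The part of rank $r-1$.* Note that $\lambda\le\sqrt{2\delta}$. Let $\Delta:=Y-A_+$, and let $H:=A-Y-\Pi_Y^\perp A\Pi_Y^\perp$ be the negative gradient of $f$ on $S_{r-1}(n)$ at $Y$. Expanding,

$$H=-\Delta-B\Pi_Y-\Pi_YB+\Pi_YB\Pi_Y-\Pi_Y^\perp A_+\Pi_Y^\perp.$$

Since $BA_+=0$, we have $B\Pi_Y=B\Delta Y^\dagger=B\Delta A_+^\dagger+O(\eta^2)$ and $\Pi_YB\Pi_Y=Y^\dagger\Delta B\Delta Y^\dagger=O(\eta^2)$. The last term of $H$ is $O(\eta^2)$, as in (3.4). Hence $F(Y)=O(\eta^2)$ and

$$H=-\mathcal L\Delta+O(\eta^2),\qquad\mathcal L\Delta:=\Delta+B\Delta A_+^\dagger+A_+^\dagger\Delta B. \tag{4.7}$$

In an orthonormal eigenbasis of $A$, the operator $\mathcal L$ multiplies each entry by a number in $[1,1+\kappa]$. Thus $\|H\|\le(2+\kappa)\eta$. By (4.2), also $\|\Delta-\alpha\mathcal L\Delta\|\le(1-\alpha)\eta$.

*Proof of (4.4).* The bound on $F(X)$ follows from (4.1). With $w:=\Pi_X^\perp Au$, we have the orthogonal decomposition

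$$G(X)=H-\lambda(1+\rho)uu^\top+(uw^\top+wu^\top). \tag{4.8}$$

Since $A_+u=-\Delta u$, we have $\|A_+u\|\le\eta$ and $0\le u^\top A_+u\le\eta^2/a$. Therefore $\rho\ge-O(\lambda)$ and $\lambda x\le u^\top Bu=O(\lambda)$. This gives $\|w\|^2\le\|Au\|^2=O(\lambda)$, and so $s^2=O(\lambda)$. Conversely,

$$s^2\ge\|G(X)u\|^2=\lambda^2(1+2\rho)+\|Au\|^2,\qquad\|Au\|^2\ge b\,u^\top Bu\ge b\lambda x.$$

This proves (4.4). In particular, $\lambda\le2s$ and $\eta=O(s)$.

*The projection.* By (4.8), $Z:=X+\alpha G(X)=Y+\alpha H+W$, where

$$W:=d\,uu^\top+\alpha(uw^\top+wu^\top),\qquad d:=(1-\alpha-\alpha\rho)\lambda\ge(1-\alpha_0(1+R))\lambda>0.$$

Note that $YW=0$ and $\|W\|=O(s)$.

Let $\Theta$ be the metric projection onto $S_{\le r-1}(n)$. It is smooth near $A_+$, with $\Theta(Y+W)=Y$ and $D\Theta(Y)[H]=H$. Integrating $D\Theta$ along the segment from $Y+W$ to $Z$ gives

$$Y^+:=\Theta(Z)=Y+\alpha H+E,\qquad\|E\|=O(\alpha\|H\|s)=O(\alpha\eta s). \tag{4.9}$$

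The remaining spectral part of $Z$ is $Z-Y^+=W-E$.

The eigenvalues of $W$ are a number $\hat\lambda\ge d$, the number $d-\hat\lambda$, and zeros. By Weyl's inequality, the largest eigenvalue $\lambda^+$ of $W-E$ is at least $\hat\lambda-\|E\|$. All its other eigenvalues have modulus at most $\hat\lambda-d+\|E\|$. Since $\|E\|=O(\lambda^{3/2})$, we have $2\|E\|<d$. Hence $P_C(Z)$ keeps exactly $Y^+$ and the positive eigenvalue $\lambda^+$.

*The estimates.* The first inequality in (4.5) follows from (4.7) and (4.9). The second follows from $\lambda^+\ge d-\|E\|$.

Finally, $V:=Y^+-Y$ satisfies $\|V\|\le2\alpha\|H\|$. Its normal component at $Y$ is $\Pi_Y^\perp V(Y^+)^\dagger V\Pi_Y^\perp$, which has norm at most $2\|V\|^2/a$. By convexity of $f$,

$$F(Y^+)-F(Y)\ge\langle Y-A,V\rangle\ge-\|H\|\,\|V\|-\frac{2\|A\|}{a}\|V\|^2\ge-K\alpha\eta^2.\qquad\square$$

**Proposition 4.3 (Trapping region).** *For every admissible triple, there exists $\delta>0$ with the following property. If $\bar\alpha\le\alpha_0$, every P²GD sequence starting in the open set*

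$$\mathcal T:=\{X\in S_r^+(n)\mid F(X)<\delta,\ \eta<\tfrac12\Gamma\lambda,\ \rho<R\}$$

*stays in $S_r^+(n)$ and satisfies $X_k\to A_+$ and $s(X_k)\to0$. The number $\delta$ does not depend on $\underline\alpha$, $\bar\alpha$, or $\beta$.*

*Proof.* Consider an accepted step from a point $X$ satisfying the hypotheses of Lemma 4.2.

*The bound $\rho\le R$ is preserved.* Combining (2.3), (4.1), (4.4), and (4.6) gives

$$\Big(\frac{\lambda^+}{\lambda}\Big)^2(1+2\rho^+)\le1+2x+2K\Gamma^2\alpha-2c\alpha-\frac{2c\alpha bx}{\lambda}+O(\alpha\lambda).$$

By (4.5), $(\lambda^+/\lambda)^2\ge(1-\alpha)^2-2\alpha x-O(\alpha\sqrt\lambda)$. Multiplying this by $1+2R$ and subtracting the previous inequality yields

$$2\Big(\frac{\lambda^+}{\lambda}\Big)^2(R-\rho^+)\ge\Psi(x)-O(\alpha\sqrt\lambda),$$

where

$$\Psi(x):=(1+2R)\big((1-\alpha)^2-2\alpha x\big)-1-2x-2K\Gamma^2\alpha+2c\alpha+\frac{2c\alpha bx}{\lambda}.$$

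By (4.3), $\Psi(0)$ is bounded below by a positive constant. For $\delta$ small, we also have

$$\Psi(R)\ge\alpha\Big(\frac{2cbR}{\lambda}-2(1+2R)(1+R)-2K\Gamma^2\Big)\ge\alpha.$$

Since $\Psi$ is affine, it exceeds a fixed positive multiple of $\alpha$ on $[0,R]$. Hence $\rho^+<R$ for $\delta$ small.

*The ratio $\eta/\lambda$ stays bounded.* By (4.4), both $x$ and $s$ are $O(s^2/\lambda)$. By (2.3) and $F(X)=O(\lambda^2)$,

$$\frac{\alpha s^2}{\lambda}\le\frac{F(X)-F(X^+)}{c\lambda}=O\Big(\sqrt{F(X)}-\sqrt{F(X^+)}\Big).$$

This is the telescoping estimate familiar from convergence proofs based on the Łojasiewicz inequality [2], [10]. Its right-hand side is $O(\sqrt\delta)$. Thus (4.5) gives a constant $K_1$ such that

$$\frac{\eta^+}{\lambda^+}\le\frac\eta\lambda\exp\Big(K_1\big(\sqrt{F(X)}-\sqrt{F(X^+)}\big)\Big).$$

Choose $\delta$ with $e^{K_1\sqrt\delta}\le2$. By induction, every iterate of a sequence starting in $\mathcal T$ satisfies the hypotheses of Lemma 4.2.

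*Convergence.* The sequence is infinite, because $s(X_k)\ge\lambda_k/2>0$. Suppose that $F(X_k)$ has a positive limit. Then $\lambda_k$ is bounded away from zero by (4.4), so the iterates stay in a compact subset of $S_r(n)$. The step sizes and $s(X_k)$ are then bounded away from zero, which contradicts (2.3).

Hence $F(X_k)\to0$. It follows that $X_k\to A_+$ and $s(X_k)^2=O(\lambda_k)\to0$. $\square$

## 4.3 Generic trapping of the iterates

**Theorem 4.4 (Trapping of P²GD).** *Let $p=r-1$ and $c\in(0,1)$. For every compact set $\mathcal K\subset\Omega$, there exists $\alpha_{\mathcal K}>0$ with the following property. For all $0<\underline\alpha\le\bar\alpha\le\alpha_{\mathcal K}$ and $\beta\in(0,1)$, every P²GD sequence starting in $\mathcal K$ is an apocalypse with limit $A_+$.*

*Proof.* By compactness, it suffices to treat a neighborhood of one point of $\Omega$. Let $X(t)$ be the trajectory of (3.1) from that point.

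*The flow enters a trapping region.* By (3.2) and Lemma 3.2, there is $m>0$ such that $F(X(t))\le m\,\sigma_r(X(t))^2$ for all $t$. For large $t$, we deduce

$$\eta\le2\|X-A_+\|\le\sqrt{8m}\,\lambda,\qquad\rho\lambda^2\le\lambda\,u^\top Bu\le\langle X,B\rangle\le m\lambda^2.$$

Take $\Gamma:=6\sqrt m$ and $R:=m+1$. The triple $(\Gamma,R,\alpha_0)$ is admissible for $\alpha_0$ small enough. The corresponding set $\mathcal T$ contains $X(T)$ for some $T$.

*The iterates follow.* Choose a compact neighborhood of $X([0,T+1])$ in $S_r^+(n)$. For $\bar\alpha$ small, no backtracking occurs there and (2.4) applies. Let $\alpha_k$ be the step sizes, $t_k:=\sum_{j<k}\alpha_j$, and $\epsilon_k:=\|X_k-X(t_k)\|$. As long as $X_k$ is in this neighborhood and $t_k\le T$,

$$\epsilon_{k+1}\le(1+K_2\alpha_k)\epsilon_k+K_2\alpha_k^2$$

for a constant $K_2$. Hence $\epsilon_{k+1}\le e^{K_2(T+1)}(\epsilon_0+K_2(T+1)\bar\alpha)$.

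If $\epsilon_0$ and $\bar\alpha$ are small enough, the iterates therefore remain in the neighborhood, and the first one with $t_k\ge T$ belongs to $\mathcal T$. Proposition 4.3 concludes the proof. $\square$

Suppose in addition that $\operatorname{rank}A\le n-r$, and draw $X_0=VV^\top$ with $V\in\mathbb R^{n\times r}$ standard Gaussian, as in [1, Section 3.4.1]. By Theorem 3.4, compact subsets of $\Omega$ have probability arbitrarily close to one. The probability of an apocalypse thus tends to one as $\bar\alpha\to0$.

## 4.4 The step-size threshold

We return to general $p<r$, and assume $c\le\frac12$ and $\bar\alpha<1$. Call $X_0$ *aligned* if

$$X_0=A_++\Lambda,\qquad\Lambda\in S_{r-p}^+(n),\qquad A\Lambda=0.$$

Initial iterates of this type appear in [6, Example 1.1] and [1, Section 3.1.2]. At such a point, $G(X_0)=-\Lambda$. For every $\alpha\in(0,1)$, the trial point is $A_++(1-\alpha)\Lambda$, and (2.3) holds strictly because $(1-\alpha)^2<1-2c\alpha$. Every P²GD sequence from an aligned point is therefore an apocalypse with limit $A_+$.

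**Definition 4.5.** An aligned point is *stable* if it has a neighborhood in $C$ from which every P²GD sequence is an apocalypse with limit $A_+$. It is *unstable* if each of its neighborhoods contains a point from which P²GD, starting every line search at $\bar\alpha$, reaches an iterate with $f(X_k)<f(A_+)$.

The two properties exclude each other, since $f$ decreases along the iterates. Define

$$R_c(\alpha):=\frac12\Big(\frac{1-2c\alpha}{(1-\alpha)^2}-1\Big).$$

On $(0,1)$, the function $R_c$ increases from $0$, while $(1-\alpha)/\alpha$ decreases from $\infty$ to $0$. They meet exactly once, at the root $\alpha_\star(c)$ of (1.2).

The proof below rests on the meaning of these two functions. To leading order, $R_c(\alpha)$ is the largest value of $\rho$ that an accepted step can produce from $\rho\approx0$. The number $(1-\alpha)/\alpha$ is the value of $\rho$ beyond which the next projection keeps a negative eigenvalue.

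**Theorem 4.6 (Sharp stability threshold).** *Let $c\in(0,\frac12]$ and $\bar\alpha\in(0,1)$, and let $X_0$ be aligned.*

1. *If $p=r-1$, $\bar\alpha<\alpha_\star(c)$, and $\bar\alpha(2+\kappa)\le2$, then $X_0$ is stable.*
2. *If $p=r-1$ and $\bar\alpha>\alpha_\star(c)$, then $X_0$ is unstable.*
3. *If $p\le r-2$, then $X_0$ is unstable.*

Since $\alpha_\star(c)\le\alpha_\star(\frac12)=2-\sqrt2$, the last condition in statement 1 is automatic when $\kappa\le\sqrt2$. This covers $r=1$, and every $A$ for which $A_+$ is a best approximation of rank $r-1$.

*Proof of statement 1.* Choose $R$ with $R_c(\bar\alpha)<R<(1-\bar\alpha)/\bar\alpha$. Then $(\Gamma,R,\bar\alpha)$ is admissible for $\Gamma$ small enough. Aligned points near $A_+$ have $\eta=\rho=0$, so they belong to the corresponding set $\mathcal T$.

Hence there is $k$ such that the $k$th iterate from $X_0$ lies in $\mathcal T$ for every choice of step sizes in $[\underline\alpha,\bar\alpha]^k$. Along these steps, the projection is locally smooth and (2.3) is strict. By compactness of $[\underline\alpha,\bar\alpha]^k$, the $k$th iterate also lies in $\mathcal T$ for all initial points near $X_0$. Proposition 4.3 applies. $\square$

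*Proof of statements 2 and 3.* Write $\alpha:=\bar\alpha$. Fix $y_\star\in(0,R_c(\alpha))$, with $y_\star>(1-\alpha)/\alpha$ in the case of statement 2.

*Reduction to a plane.* Split off one spectral term, $\Lambda=\lambda_0e_1e_1^\top+\Lambda_0'$ with $\lambda_0>0$. Thus $\Lambda_0'=0$ exactly when $p=r-1$. After an arbitrarily small change of $\lambda_0$, we may assume that

$$(1-\alpha)^j\lambda_0\ne\alpha b\quad\text{for all }j\ge1. \tag{4.10}$$

Let $e_2$ be a unit vector with $Be_2=be_2$. We consider points

$$X=A_++\Lambda'+\lambda uu^\top,\qquad u=\cos\varphi\,e_1+\sin\varphi\,e_2,$$

where $\lambda>0$ and $\Lambda'$ is a positive multiple of $\Lambda_0'$. Put $u^\perp:=-\sin\varphi\,e_1+\cos\varphi\,e_2$ and $\omega:=b\sin\varphi\cos\varphi$. Then

$$2F(X)=\|\Lambda'\|^2+\lambda^2+2\lambda b\sin^2\varphi,\qquad s(X)^2=\|\Lambda'\|^2+(\lambda+b\sin^2\varphi)^2+2\omega^2. \tag{4.11}$$

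Moreover, $Z:=X+\alpha G(X)=A_++(1-\alpha)\Lambda'+W$. Here $W$ is supported on the plane spanned by $(u,u^\perp)$, where it has matrix

$$\begin{pmatrix}d&-\alpha\omega\\-\alpha\omega&0\end{pmatrix},\qquad d:=(1-\alpha)\lambda-\alpha b\sin^2\varphi.$$

When $d>0$, its positive eigenvalue and the angle of the associated eigenvector are

$$\lambda^+=\frac d2+\sqrt{\frac{d^2}4+\alpha^2\omega^2},\qquad\varphi^+=\varphi-\arctan\frac{\alpha\omega}{\lambda^+}. \tag{4.12}$$

Call a step *regular* if $\alpha$ is accepted and the unique trial point has parameters $((1-\alpha)\Lambda',\lambda^+,\varphi^+)$. Below, constants depend only on $A$, $\Lambda$, $\alpha$, $c$, and $y_\star$.

*Steps near the limit.* Define

$$y:=\frac{\alpha^2b^3\varphi^2}{(1-\alpha)^3\lambda^3}.$$

If $y\le y_\star$ and $\lambda\le\delta$, with $\delta$ small, then $\varphi^2=O(\lambda^3)$, and (4.12) gives

$$\lambda^+=(1-\alpha)\lambda\,(1+O(\lambda)),\qquad\varphi^+=-\frac{\alpha b\varphi}{(1-\alpha)\lambda}(1+O(\lambda)),\qquad\frac{b\sin^2\varphi^+}{\lambda^+}=y\,(1+O(\lambda)). \tag{4.13}$$

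In particular, $y^+\ge2y$. The other eigenvalue of $W$ is $-\alpha^2\omega^2/\lambda^+=O(\lambda^2)$.

Suppose also that, for some $k$,

$$\Lambda'=(1-\alpha)^k\Lambda_0',\qquad\frac14\le\frac{\lambda}{(1-\alpha)^k\lambda_0}\le4. \tag{4.14}$$

Then the nonzero eigenvalues of $\Lambda'$ are comparable to $\lambda$, so the projection discards the eigenvalue of size $O(\lambda^2)$. By (4.11) and (4.13),

$$F(X)-c\alpha s(X)^2-F(X^+)=(1-\alpha)^2\Big(R_c(\alpha)\|\Lambda'\|^2+\lambda^2\big(R_c(\alpha)-y+O(\lambda)\big)\Big)>0.$$

The step is therefore regular.

*Choice of the initial angle.* Fix $k_0$ with $(1-\alpha)^{k_0}\lambda_0<\delta/2$. Start from the parameters $(\Lambda_0',\lambda_0,\varphi_0)$ with $\varphi_0\in[0,\varepsilon]$. For every small enough $\varepsilon>0$, continuity at $\varphi_0=0$ gives three facts:

- the first $k_0$ steps are regular;
- $y_{k_0}<y_\star$;
- the ratio in (4.14) lies in $(\frac12,2)$ at $k=k_0$.

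By (4.12) and (4.10),

$$\frac{d\varphi_{k_0}}{d\varphi_0}\Big|_{\varphi_0=0}=\prod_{j=1}^{k_0}\Big(1-\frac{\alpha b}{(1-\alpha)^j\lambda_0}\Big)\ne0.$$

We may thus also assume that $y_{k_0}>0$ when $\varphi_0>0$.

From index $k_0$ on, the steps remain regular as long as $y_k\le y_\star$. Indeed, $\lambda_k$ then decreases geometrically, so the product of the factors $1+O(\lambda_k)$ in the first relation of (4.13) stays in $[\frac12,2]$. This preserves (4.14).

For $\varphi_0=\varepsilon$, the value $y_k$ at least doubles at each of these steps, so there is a first index $k_1>k_0$ with $y_{k_1}\ge y_\star$. Consider the set of $\varphi_0\in[0,\varepsilon]$ for which $y_k<y_\star$ for all $k_0\le k\le k_1$. It is relatively open, contains $0$, and does not contain $\varepsilon$. Choose $\varphi_0$ to be the smallest point of its complement. By continuity, the first index $k\ge k_0$ with $y_k\ge y_\star$ satisfies $y_k=y_\star$. The step from $X_k$ is thus regular.

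*Escape.* Let $X:=X_{k+1}$. By (4.13), it satisfies $b\sin^2\varphi=y_\star\lambda(1+O(\delta))$. Hence $\omega^2$ and $s(X)^2$ are comparable to $\lambda$, while $F(X)=O(\lambda^2)$ and

$$d=\lambda\big(1-\alpha-\alpha y_\star+O(\delta)\big).$$

The two nonzero eigenvalues of $W$ are $\pm\alpha|\omega|+O(\lambda)$, which have order $\sqrt\lambda$. The matrix $Z$ has rank $r+1$.

**Case 1: $p=r-1$.** Here $d<0$ by the choice of $y_\star$. The projection therefore keeps the negative eigenvalue $-\nu$ of $W$ and discards the positive one. The associated unit eigenvector $v$ satisfies $(e_2^\top v)^2=\frac12+O(\sqrt\lambda)$. By (2.1),

$$F(X^+)=\tfrac12\nu^2-\nu b\,(e_2^\top v)^2=-\tfrac12\alpha b|\omega|+O(\lambda).$$

Since $F(X)-c\alpha s(X)^2=O(\lambda)$, the step is accepted and $F(X^+)<0$ when $\delta$ is small.

**Case 2: $p\le r-2$.** The nonzero eigenvalues of $(1-\alpha)\Lambda'$ are $O(\lambda)$, so the projection discards one of them. Its eigenvector lies in $\ker A$, so discarding it lowers $f$. Thus

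$$F(X^+)\le F(Z)=F(X)-\alpha\big(1-\tfrac\alpha2\big)s(X)^2.$$

The step is accepted because $c<1-\alpha/2$. Also $F(X^+)<0$ when $\delta$ is small, because $F(X)=O(\lambda^2)$ and $s(X)^2$ is comparable to $\lambda$.

In both cases $\varepsilon$ can be taken arbitrarily small, so $X_0$ is unstable. $\square$

## 4.5 Implication for the double cone

In the setting of [1, Section 3.1], we have $r=1$ and $p=\kappa=0$. The set $\Omega$ is the upper nappe without the ray $\theta=0$, and the aligned points form the opposite ray $\theta=\pi$. By Theorem 4.4, the apocalypse basin of P²GD contains any given compact subset of $\Omega$ once $\bar\alpha$ is small enough. This proves the main numerical observation of [1] on the double cone.

The experiments of [1] use $c=10^{-4}$, for which $\alpha_\star(c)=0.4563\ldots$. For $\bar\alpha<\alpha_\star(c)$, the ray $\theta=\pi$ lies in the interior of the basin.

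For $\alpha_\star(c)<\bar\alpha<1$, each point of this ray is a limit of initial iterates from which P²GD converges to the minimizer $A$. Indeed, once $f(X_k)<f(0)$, the iterates stay in a compact subset of $S_1(2)$, so $s(X_k)\to0$ by (2.3). The only zero of $s$ on $S_1(2)$ is $A$.

These results agree with [1, Section 3.1.2], where the basin appears dominant for step sizes up to $0.45$ and fragmented for larger ones.

# Conclusion

The trapping of the gradient flow found on the double cone holds in every dimension and rank, and it comes from a conservation law. Whether the algorithm inherits it depends on the rank of the limit. When one unit of rank is lost, the Armijo condition keeps the iterates positive semidefinite, and almost every PSD initial iterate leads to an apocalypse at small enough step bounds. The aligned apocalypses then lose stability at the root of the cubic (1.2). When more rank is lost, they are unstable at every step bound below one.

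Several questions remain. Theorem 4.6 does not decide the value $\bar\alpha=\alpha_\star(c)$, nor the range $2/(2+\kappa)<\bar\alpha<\alpha_\star(c)$ that appears for large $\kappa$. Its instability statements produce escaping initial iterates but do not estimate their measure. Finally, all results concern the approximation problem (1.1), and other cost functions are not covered.

# References

[1] A. Tavier, "Genericity of the apocalypse phenomenon in low-rank optimization," Master's thesis, École polytechnique de Louvain, UCLouvain, 2025–2026.

[2] R. Schneider and A. Uschmajew, "Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality," *SIAM J. Optim.*, vol. 25, no. 1, pp. 622–646, 2015.

[3] E. Levin, J. Kileel, and N. Boumal, "Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy," *Math. Program.*, vol. 199, pp. 831–864, 2023.

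[4] G. Olikier, K. A. Gallivan, and P.-A. Absil, "Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points," *Math. Oper. Res.*, 2026. arXiv:2201.03962.

[5] G. Olikier, "Stability of the apocalypses generated by P2GD on the set of order-two real symmetric singular matrices," unpublished manuscript, 2024, as reported in [1].

[6] T. Y. Hou, Z. Li, and Z. Zhang, "Asymptotic escape of spurious critical points on the low-rank matrix manifold," arXiv:2107.09207.

[7] T. Y. Hou, Z. Li, and Z. Zhang, "Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization," arXiv:2012.15467.

[8] P.-A. Absil and J. Malick, "Projection-like retractions on matrix manifolds," *SIAM J. Optim.*, vol. 22, no. 1, pp. 135–158, 2012.

[9] M. P. Wojtkowski, "Monotonicity, $\mathcal J$-algebra of Potapov and Lyapunov exponents," in *Smooth Ergodic Theory and Its Applications*, Proc. Sympos. Pure Math., vol. 69, Amer. Math. Soc., 2001.

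[10] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.
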